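\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{A Short Convergence Proof for\\ Convex Combination Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Grim and Felzenszwalb that convex combination belief propagation converges geometrically to a unique fixed point, for every graph and all positive potentials. The proof rests on one inequality between messages. The fixed point is obtained as a supremum, without a complete metric space, a Cauchy sequence, or a continuity argument. The same proof covers the max-product and sum-product algorithms and gives the original error bound.
\end{abstract}

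\section{Introduction}

A graphical model describes the joint distribution of many random variables through local interactions. Belief propagation (BP) estimates the marginals or max-marginals of such a distribution by exchanging messages along the edges of a graph \cite{pearl}. It is exact on trees. In the presence of cycles the messages may oscillate, and their limit, if there is one, may depend on where they started.

Grim and Felzenszwalb (2021) introduced \emph{convex combination belief propagation} (CCBP), which avoids both problems by weighting and discounting the incoming messages \cite{grim}. Their main theorem states that CCBP has exactly one fixed point and that each iteration reduces the distance to it by the discount factor $\gamma$. They prove that the message space is complete under a logarithmic metric, show by a chain of estimates that the update is a contraction, and apply Banach's fixed point theorem. A second chain of estimates treats the sum-product algorithm.

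We prove this theorem by comparing messages entry by entry. If one vector of messages is at most $c\geq1$ times another, then after an update it is at most $c^\gamma$ times the other. This can be read off the definition of CCBP. Used around an arbitrary vector, it gives a box that the update maps into itself, and a supremum in this box is a fixed point. Used around the fixed point, it gives the error bound, and uniqueness comes with it.

The ingredients are classical. Blackwell (1965) showed that monotonicity and discounting make an operator a contraction \cite{blackwell}, and our inequality is these two conditions in multiplicative form. Such inequalities are also central to the theory of concave operators on cones \cite{krasnoselskii,guo}, and the logarithmic metric is that of Thompson (1963) \cite{thompson}. The supremum argument is due to Knaster (1928) and Tarski (1955) \cite{knaster,tarski}. It was applied to concave maps by Kennan (2001) \cite{kennan}, to Bellman operators by Kamihigashi (2014) \cite{kamihigashi}, and to BP on ferromagnetic Ising models by Koehler (2019) \cite{koehler}.

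The closest work on message passing is that of Felzenszwalb and Svaiter (2019), who studied a precursor $T$ of CCBP \cite{felzenszwalb}. They obtain its fixed point by contraction and then show that it is the largest $\varphi$ with $\varphi\leq T\varphi$ (see the proof of their Theorem 3.6). We reverse these steps and use such a description to construct the fixed point. Our contribution is this shorter route to the CCBP theorem. We claim no new fixed point principle.

Section \ref{sec:background} sets up the notation. Section \ref{sec:ccbp} defines CCBP and contains the whole proof. Section \ref{sec:discussion} compares the proof with the alternatives.

\section{Background}\label{sec:background}

\subsection{Probabilistic Graphical Models}

Let $G=(V,E)$ be a finite undirected graph with at least one edge (otherwise there are no messages), and write $N(i)$ for the neighbors of $i$. Each node carries a random variable with values in a finite nonempty set $\Omega$. A pairwise model on $G$ is a distribution
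\begin{equation*}
\mathbb P(X=x)\;\propto\;\prod_{i\in V}\phi_i(x_i)\prod_{\{i,j\}\in E}\psi_{ij}(x_i,x_j),
\end{equation*}
where the potentials $\phi_i$ and $\psi_{ij}$ take strictly positive values.

\subsection{Messages}

A vector of messages $\mu$ has an entry $\mu_{ij}(x_j)>0$ for each $i\in V$, $j\in N(i)$ and $x_j\in\Omega$. Let $\mathcal M$ be the set of these vectors. Inequalities and suprema in $\mathcal M$ are taken entry by entry. As in \cite{grim}, error is measured by
\begin{equation*}
d(\mu,\nu)=\max_{i\in V}\max_{j\in N(i)}\max_{x_j}\big\vert\log\mu_{ij}(x_j)-\log\nu_{ij}(x_j)\big\vert.
\end{equation*}
For $c\geq1$ this definition says that
\begin{equation}\label{eq:d}
d(\mu,\nu)\leq\log c\quad\Longleftrightarrow\quad \mu\leq c\,\nu\ \text{ and }\ \nu\leq c\,\mu.
\end{equation}
Convergence with respect to $d$ is ordinary convergence of each entry.

\section{Convex Combination Belief Propagation}\label{sec:ccbp}

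\subsection{Message Passing Operator}

We treat both algorithms of \cite{grim} at once. The symbol $\bigoplus$ stands for $\max$ in the max-product algorithm and for $\sum$ in the sum-product algorithm.

\begin{defn}
Let $\gamma\in(0,1)$, and let $w_{ki}\geq0$ be weights with $\sum_{k\in N(i)\backslash j}w_{ki}\leq1$ for all $i\in V$ and $j\in N(i)$. The CCBP operator $S:\mathcal M\rightarrow\mathcal M$ is
\begin{equation*}
(S\mu)_{ij}(x_j)=\bigoplus_{x_i\in\Omega}\ \phi_i(x_i)\,\psi_{ij}(x_i,x_j)\prod_{k\in N(i)\backslash j}\mu_{ki}(x_i)^{\gamma w_{ki}},
\end{equation*}
where an empty product equals one.
\end{defn}

\subsection{Convergence}

The following inequality is the only property of $S$ that we need.

\begin{lemma}\label{lem:compare}
If $c\geq1$ and $\mu\leq c\,\nu$, then $S\mu\leq c^\gamma S\nu$. In particular, taking $c=1$, the operator $S$ preserves order.
\end{lemma}
\begin{proof}
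The exponents $\gamma w_{ki}$ are non-negative and sum to at most $\gamma$. Since $c\geq1$,
\begin{equation*}
\prod_{k\in N(i)\backslash j}\mu_{ki}(x_i)^{\gamma w_{ki}}\;\leq\;c^\gamma\prod_{k\in N(i)\backslash j}\nu_{ki}(x_i)^{\gamma w_{ki}}.
\end{equation*}
Multiply by $\phi_i(x_i)\psi_{ij}(x_i,x_j)$ and take the maximum or the sum over $x_i$.
\end{proof}

We can now prove Theorem 1 of \cite{grim}, together with its sum-product counterpart from Appendix B of that paper.

\begin{thm}\label{thm:main}
There is exactly one $\mu^\star\in\mathcal M$ with $S\mu^\star=\mu^\star$. For every $\mu^{(0)}\in\mathcal M$, the iterates $\mu^{(n+1)}=S\mu^{(n)}$ converge to $\mu^\star$ and satisfy
\begin{equation*}
d\big(\mu^{(n)},\mu^\star\big)\leq\gamma^n\,d\big(\mu^{(0)},\mu^\star\big)\qquad\text{for all }n\geq0.
\end{equation*}
\end{thm}
\begin{proof}
\emph{Existence.} Fix any $\nu\in\mathcal M$ and choose $b\geq1$ so large that $S\nu\leq b^{1-\gamma}\nu$ and $\nu\leq b^{1-\gamma}S\nu$. Then $S$ maps the box $B=\{\mu:\nu/b\leq\mu\leq b\,\nu\}$ into itself, because for $\mu\in B$ Lemma \ref{lem:compare} gives
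\begin{equation*}
S\mu\leq b^\gamma S\nu\leq b\,\nu\qquad\text{and}\qquad \nu\leq b^{1-\gamma}S\nu\leq b\,S\mu.
\end{equation*}
Hence $A=\{\mu\in B:\mu\leq S\mu\}$ contains $\nu/b$. Let $\mu^\star=\sup A$, which lies in $B$. Every $\mu\in A$ satisfies $\mu\leq S\mu\leq S\mu^\star$, so $\mu^\star\leq S\mu^\star$. Applying $S$ to this inequality shows that $S\mu^\star\in A$, so also $S\mu^\star\leq\mu^\star$.

\emph{Convergence and uniqueness.} Let $c=\exp d(\mu^{(0)},\mu^\star)$, so that $\mu^{(0)}\leq c\,\mu^\star$ and $\mu^\star\leq c\,\mu^{(0)}$. Since $\mu^\star$ is fixed, $n$ applications of Lemma \ref{lem:compare} give
\begin{equation*}
\mu^{(n)}\leq c^{\gamma^n}\mu^\star\qquad\text{and}\qquad\mu^\star\leq c^{\gamma^n}\mu^{(n)}.
\end{equation*}
By \eqref{eq:d} this is the stated bound, and so $\mu^{(n)}\rightarrow\mu^\star$. If $\mu^{(0)}$ is itself a fixed point, then the sequence is constant and $\mu^{(0)}=\mu^\star$.
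\end{proof}

The box also gives a stopping rule. By \eqref{eq:d} we may take $\log b=d(\nu,S\nu)/(1-\gamma)$, and then $\mu^\star\in B$ reads
\begin{equation*}
d(\nu,\mu^\star)\leq\frac{d(\nu,S\nu)}{1-\gamma}\qquad\text{for every }\nu\in\mathcal M.
\end{equation*}
This is the familiar a posteriori bound, which is usually found by summing a geometric series (see \cite[Theorem 3.2]{felzenszwalb}). The next example shows that neither bound can be improved in general.

\begin{exmp}
Consider the max-product algorithm on a cycle with all potentials and weights equal to one, and let $\mathbf 1$ be the vector of ones. Then $S(t\mathbf 1)=t^\gamma\mathbf 1$ for $t>0$, so $\mu^\star=\mathbf 1$. Starting from $t\mathbf 1$, the error after $n$ iterations is exactly $\gamma^n\vert\log t\vert$. The stopping rule also holds with equality at $\nu=t\mathbf 1$.
\end{exmp}

\section{Discussion}\label{sec:discussion}

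Lemma \ref{lem:compare} and the proof of Theorem \ref{thm:main} replace both contraction lemmas of \cite{grim}, its appendix on completeness, and its appeal to Banach's theorem. We know of no later proof written for CCBP, but two other proofs can be assembled from general theory. Both begin with the content of Lemma \ref{lem:compare}, so the comparison concerns what comes after it.

The first takes logarithms, uses Blackwell's conditions to obtain a contraction, and applies Banach's theorem. If that theorem is taken for granted, this route is as brief as ours, but the existence of the fixed point is then quoted rather than proved. Written out, it uses the triangle inequality and a geometric series to show that an orbit is Cauchy, completeness to obtain a limit, and continuity to show that the limit is fixed. Our existence argument uses none of these. It needs only that a nonempty bounded set of real numbers has a supremum.

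The second follows the theory of concave operators \cite{guo}. It iterates from both corners of an invariant box, proves that the two monotone sequences have a common limit, shows that this limit is fixed, and then traps every other orbit between two such sequences. The resulting error bound is expressed through the size of the box, so the bound in Theorem \ref{thm:main} needs one more step. In our proof the fixed point is available before any orbit is considered. That last step therefore suffices for the error bound, convergence, and uniqueness, and the two auxiliary sequences are not needed. For the same reason we need no separate uniqueness argument of the kind used in \cite{kennan}.

\end{document}
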